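# CONCORDANCE SCREENING AND VARIABLE SELECTION WITHOUT A MODEL: AN EXACT THRESHOLD

Claude

*Autonomous unpublished manuscript*

The C-statistic is used because it requires no regression model, yet the theory of selecting variables with it assumes one. For elliptical covariates we replace the model by one inequality. If some linear score has concordance above an explicit level $c^*$, the concordance has exactly two critical directions, its maximizer and its minimizer, however the outcome depends on the covariates. Iterated gradient screening then matches the best $s$-variable score to within $O(s\log(p\vee n)/n)$ in polynomial time, and it has the oracle property when the best score is sparse. Below $c^*$, uniqueness, uniformly consistent selection and the fast rate all fail. For normal covariates, a Spearman correlation of $0.67$ is above the threshold, as is an area under the ROC curve of $0.80$ with balanced classes.

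The paper gives, in order: (i) the threshold and its relation to earlier work; (ii) the algorithm and its screening guarantee; (iii) three lemmas; (iv) the proofs of Theorems 1–3; (v) the oracle property.

## 1 The concordance threshold

### 1.1 Setting

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$, with $p\ge2$ and $Y$ not constant. Let $W=w(Y)$ be the centered mid-rank, where $w(y)=\frac12E\,\mathrm{sgn}(y-Y)$. Then $EW=0$ and $|W|\le1/2$. For $\beta\ne0$ define

$$C(\beta)=\frac{E\{(W_1-W_2)_+\,I(\beta^TX_1>\beta^TX_2)\}}{\Delta},\qquad \Delta=E(W_1-W_2)_+ .$$

For binary $Y$ this is the C-statistic, or area under the ROC curve. For continuous $Y$, $2C(\beta)-1$ is Spearman's correlation between $Y$ and $\beta^TX$, the criterion of Cavanagh and Sherman (1998). Proposition 2 shows that the rank weights cannot be dropped for non-binary outcomes. We identify vectors that differ by a positive factor.

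No model is assumed for $Y$ given $X$. The covariates satisfy the following condition.

(C.1) $X=EX+\xi\Sigma^{1/2}G$, where $\Sigma$ is positive definite, $G\sim N(0,I_p)$, and $\xi>0$ is independent of $G$ with $E(\xi^2+\xi^{-2})<\infty$.

Condition (C.1) covers normal laws and multivariate $t$ laws with more than two degrees of freedom. Everything below is translation invariant, so we take $EX=0$. Write $\|\beta\|_\Sigma^2=\beta^T\Sigma\beta$ and

$$(T,V)=\xi(G_1,G_2),\quad \psi(t)=P(T\le t)-\tfrac12,\quad \varphi=\psi',\quad \kappa=T\varphi(T)-V^2\varphi'(T).$$

With $Q_U$ the quantile function of a variable $U$, the threshold is

$$c^*=\frac12+\frac1\Delta\min_{\mu\ge0}\int_0^1Q_W(u)\,Q_{\psi(T)-\mu\kappa}(u)\,du. \tag{1.1}$$

It depends only on the marginal laws of $Y$ and $\xi$, and not on $p$ or $\Sigma$. Lemma 1 shows that $1/2<c^*<1$.

### 1.2 Main results

**Theorem 1** *Assume (C.1) and $\max_\beta C(\beta)\ge c>c^*$.*

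*(1) $C$ has a unique maximizer $\beta^*$, and its only critical points are $\pm\beta^*$. It decreases strictly along every half great circle from $\beta^*$ to $-\beta^*$.*

*(2) There is $a>0$, depending only on $c$ and the laws of $Y$ and $\xi$, for which the following holds when all vectors have unit $\Sigma$-norm. For every $\beta$,*

$$C(\beta^*)-C(\beta)\ge a\|\beta-\beta^*\|_\Sigma^2. \tag{1.2}$$

*If $C(\beta^\circ)\ge c$ and $1-c^*\le C(\beta)\le C(\beta^\circ)$, then*

$$\nabla C(\beta)^T\beta^\circ\ge a\{C(\beta^\circ)-C(\beta)+\|\beta-\beta^\circ\|_\Sigma^2\}. \tag{1.3}$$

Under (C.1), the hypothesis can be checked from data: it is enough to exhibit one score whose held-out concordance is significantly above $c^*$. The next theorem shows that no smaller level would do.

**Theorem 2** *Fix the laws of $Y$ and $\xi$, a dimension $p\ge2$, and $c<c^*$. There are $\Sigma$ and $a>0$ for which the following holds among the joint laws that satisfy (C.1) and $\max C>c$.*

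*(1) Under one such law, the coordinate vectors $e_1$ and $e_2$ both maximize $C$.*

*(2) For each $n$ there are two such laws whose unique maximizers are $e_1$ and $e_2$, respectively. Every selection rule returns the wrong support with probability at least $1/3$ under one of them. Every estimator has $\max C-C(\widehat\beta)\ge an^{-1/2}$ with probability at least $1/3$ under one of them.*

**Proposition 1** *Let $X$ be normal. If $Y$ is continuous, then $2c^*-1\le(1-\sqrt3/\pi)^{1/2}<0.67$. If $Y$ is binary with equal class probabilities, then $0.76<c^*<0.80$.*

**Proposition 2** *Let $X\sim N(0,I_2)$, and fix a law of $Y$ with at least three support points. For every $c<1$ there is a joint law under which the unweighted statistic $P(\beta^TX_1>\beta^TX_2\mid Y_1>Y_2)$ has maximum above $c$ and more than one maximizer.*

We do not treat the boundary case $\max C=c^*$ or non-elliptical covariates.

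### 1.3 Earlier work

Ma, Li, Lin and Li (2017) screen with the gradient of a smoothed C-statistic and then penalize that statistic. They prove sure screening in the sense of Fan and Lv (2008), and an oracle property in the sense of Fan and Peng (2004). Their covariates need not be elliptical. However, they assume an index structure, a marginal signal for each active variable and a positive definite information matrix, and their oracle property concerns some local maximizer. Index models also underlie the rank estimators of Han (1987), Sherman (1993), Han, Ji, Ji and Wang (2017), and Fan, Han, Li and Zhou (2020).

Pepe, Cai and Longton (2006) argued for maximizing the C-statistic because the model may be wrong. Under misspecification, Feng, Hong, Tang and Wang (2019) assume that the maximizer is unique. Clémençon, Lugosi and Vayatis (2008) obtain fast ranking rates from a variance condition. With no such assumptions, Shin and Todorov (2021) obtain the rate $\{s\log(p\vee n)/n\}^{1/2}$ for best-subset rank prediction by mixed integer programming. Exact maximization on arbitrary data is NP-hard (Zhou and Skiena, 2023). Above $c^*$, Theorem 3 attains the square of that rate in polynomial time, using $O(s)$ variables.

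For related classification criteria, Mei, Bai and Montanari (2018) prove that the critical point is unique under a correct model. For arbitrary labels, Diakonikolas, Kontonis, Tzamos and Zarifis (2020) obtain a constant-factor approximation from the critical points of a sigmoidal loss. Diakonikolas, Kane, Kontonis, Tzamos and Zarifis (2021) reach excess error $\epsilon$ in time $p^{\mathrm{poly}(1/\epsilon)}$. We know of no published exact threshold of the kind given by Theorems 1 and 2.

## 2 Iterative algorithm

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $\Psi=\Phi-1/2$. With $\widehat W_i=(2n)^{-1}\sum_l\mathrm{sgn}(Y_i-Y_l)$, define

$$\widehat B(\beta)=\frac1{n^2}\sum_{i,j}\widehat W_i\,\Psi\left\{\frac{\beta^T(X_i-X_j)}{h\|\beta\|}\right\}.$$

For binary $Y$ this is an increasing affine function of the smoothed C-statistic of Ma et al. (2017). Like their iterative procedures, the algorithm screens by the gradient at the current fit. In place of a penalized refit it uses hard thresholding at an enlarged sparsity level, following Jain, Tewari and Kar (2014) and Liu and Barber (2020). Dai, Song, Barber and Raskutti (2022) use the same device in monotone index models.

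0. *Initial screening.* Take any unit vector $\beta_0$ with at most $k$ nonzero entries, with its sign chosen so that $\widehat B(\beta_0)\ge0$. A natural choice is built from the $k$ largest marginal utilities $|\sum_i\widehat W_iX_{ij}|$.

1. *Conditional screening.* Keep the $k$ entries of $\beta_t+\eta\nabla\widehat B(\beta_t)$ that are largest in absolute value, and set the others to zero. Rescale to unit length to obtain $\beta_{t+1}$. Repeat.

2. *Selection and refitting.* Let $\widehat{\mathcal M}$ be the set of coordinates at which the last iterate exceeds $\gamma_n$ in absolute value. Discard the other variables, rescale, and continue step 1 on $\widehat{\mathcal M}$.

An iteration takes $O(n^2p)$ operations. From now on $\beta^*$ has unit Euclidean length. For an integer $1\le s\le p$, put

$$L=\log(p\vee n),\qquad \varepsilon=(sL/n)^{1/2},\qquad C_s=\max_{\|\beta\|_0\le s}C(\beta).$$

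Let $\tau_s$ be the distance from $\beta^*$ to the set of $s$-sparse unit vectors. The sampling results use one more condition.

(C.2) $\xi$ and the eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$.

The letters $a$ and $K$ denote positive constants that depend only on $c$, $\Lambda$ and the laws of $Y$ and $\xi$. They may change from line to line.

**Theorem 3** *Assume (C.1), (C.2) and $C_s\ge c>c^*$. There are constants $\eta,K_0,K$ with the following property. Let $k=\min(p,K_0s)$ and $K\varepsilon\le h\le\varepsilon^{1/2}$. With probability at least $1-e^{-L}$, every iterate of step 1 with $t\ge K\log n$ satisfies*

$$C(\beta_t)\ge C_s-K\,\frac{s\log(p\vee n)}n,\qquad \|\beta_t-\beta^*\|\le K(\varepsilon+\tau_s). \tag{2.1}$$

*In particular, the at most $K_0s$ retained variables include every $j$ with $|\beta_j^*|>K(\varepsilon+\tau_s)$.*

The bandwidth range is nonempty once $n$ exceeds a constant multiple of $sL$. The first bound in (2.1) does not require $\beta^*$ to be sparse, and neither bound requires a marginal signal. Both rates are minimax optimal apart from the difference between $L$ and $\log(p/s)$; see the remark in Section 5.

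## 3 Some technical lemmas

Lemma 1 identifies $c^*$ as the highest level at which the curvature of $C$ can be nonnegative. Lemma 2 is the main step, and shows that this local quantity also controls distant points. Lemma 3 compares $\widehat B$ with its population version.

Using $2(W_1-W_2)_+=|W_1-W_2|+(W_1-W_2)$ and exchangeability, we obtain

$$C(\beta)=\frac12+\frac{B(\beta)}\Delta,\qquad B(\beta)=E\{W\psi(\beta^TX/\|\beta\|_\Sigma)\}. \tag{3.1}$$

Put $b^*=\Delta(c^*-1/2)$.

Let $\mathcal P$ be the set of all joint laws of $W$ and $(T,V)$ with these two marginals. For $P\in\mathcal P$ write

$$B_P(\theta)=E_P\{W\psi(T\cos\theta+V\sin\theta)\}.$$

If $\beta$ and $v$ are $\Sigma$-orthonormal, then $(\beta^TX,v^TX)$ has the law of $(T,V)$. Hence $B(\beta\cos\theta+v\sin\theta)=B_P(\theta)$ for some $P\in\mathcal P$. We use the following facts.

(a) $\mathcal P$ is convex and weakly compact, and is preserved by rotations and reflections of $(T,V)$. The function $B_P$ is affine in $P$, and $B_P(\theta+\pi)=-B_P(\theta)$.

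(b) The functions $\varphi(t)=E\{\xi^{-1}\phi(t/\xi)\}$ and $\varphi'$ are bounded and continuous, and $E(T^2+V^2)<\infty$. By uniform integrability, $B_P$, $B_P'$ and $B_P''$ are jointly continuous in $(P,\theta)$. Moreover,

$$B_P'(0)=E_P\{W\varphi(T)V\},\qquad B_P''(0)=-E_P(W\kappa).$$

(c) The function $\varphi$ is even. The variable $\kappa$ is odd in $T$ and is positive when $T>0$.

(d) If $Eg(T,V)=0$ and $|g|\le2$, then the law with density $1+Wg$ relative to the independent coupling belongs to $\mathcal P$. We call it $P[g]$.

**Lemma 1** *We have $b^*=\max\{B_P(0):P\in\mathcal P,\ B_P''(0)\ge0\}$ and $0<b^*<\Delta/2$. There is $\mu>0$ such that*

$$B_P(\theta)+\mu B_P''(\theta)\le b^*\quad\text{for all }P\in\mathcal P\text{ and all }\theta. \tag{3.2}$$

Proof. The set of pairs $(B_P(0),B_P''(0))$ is compact and convex. It contains a point with positive second coordinate, given by $P[-4\psi(T)]$. By Lagrange duality, the stated maximum equals

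$$\min_{\mu\ge0}\max_{P\in\mathcal P}E_P[W\{\psi(T)-\mu\kappa\}],$$

and the minimum is attained. The comonotone coupling attains the inner maximum, which is therefore the integral in (1.1). This proves the formula for $b^*$. It also proves (3.2) at $\theta=0$, and hence at every $\theta$ by rotation.

The variables $1,\psi(T),\kappa$ are linearly independent. So there is a $g$ as in (d) with $E(g\kappa)=0$ and $E\{g\psi(T)\}>0$, which gives $b^*>0$.

The largest possible value, $B_P(0)=\Delta/2$, corresponds to $C=1$. It occurs exactly when $W$ is a nondecreasing function of $T$. That function is not constant, so $E_P(W\kappa)>0$ by (c). Thus $b^*<\Delta/2$, and the minimizing $\mu$ cannot be zero. ∎

**Lemma 2** *Let $P\in\mathcal P$ and $0<\alpha\le\pi/2$. If $B_P(\alpha)>\max\{b^*,B_P(0)\}$, then $B_P'(0)>0$.*

Proof. Suppose that $(P_1,\alpha_1)$ is a counterexample. Choose $b$ and $\epsilon>0$ with

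$$\max\{b^*,B_{P_1}(0)\}<b<B_{P_1}(\alpha_1)-\epsilon\alpha_1 .$$

Over $P\in\mathcal P$ and $\alpha\in[0,\pi/2]$, consider the problem

$$\text{maximize } B_P(\alpha)-\epsilon\alpha\quad\text{subject to}\quad B_P(0)\le b,\quad B_P'(0)\le0. \tag{3.3}$$

A maximizer exists by compactness. The maximum exceeds $b$, so every maximizer has $\alpha>0$.

We first show that every maximizer satisfies

$$B_P''(0)>0,\quad\text{and therefore } B_P(0)\le b^* \text{ by Lemma 1.} \tag{3.4}$$

Suppose instead that $B_P''(0)\le0$. Then $B_P(\delta)\le b+o(\delta)$ and $B_P'(\delta)\le o(\delta)$ as $\delta\downarrow0$. So the rotated law, whose function is $B_P(\cdot+\delta)$, violates the constraints by at most $o(\delta)$. The law $P_0=P[-4\psi(V)]$ satisfies both constraints strictly, since

$$B_{P_0}(0)=0<b,\qquad B_{P_0}'(0)=-4E(W^2)\,E\{\varphi(T)V\psi(V)\}<0 .$$

Mixing the rotated law with a weight $o(\delta)$ of $P_0$ restores feasibility. At the angle $\alpha-\delta$, this mixture has objective value $B_P(\alpha)-\epsilon\alpha+\epsilon\delta-o(\delta)$. That contradicts maximality, and (3.4) follows.

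We next apply polarization, the two-point rearrangement used by Baernstein and Taylor (1976). Take a maximizer $(P,\alpha)$ and put $f(t,v)=E_P(W\mid T=t,V=v)$. For each $t>0$ and $v$ with $f(t,v)<f(-t,v)$, exchange the conditional laws of $W$ at $(t,v)$ and $(-t,v)$. The law of $(T,V)$ is invariant under this reflection, so the result $P^\#$ belongs to $\mathcal P$. It satisfies

$$B_{P^\#}'(0)=B_P'(0),\qquad B_{P^\#}(\alpha)\ge B_P(\alpha),\qquad B_{P^\#}''(0)\le0. \tag{3.5}$$

The first relation holds because $\varphi(t)v$ is even in $t$. The second holds because $\psi(t\cos\alpha+v\sin\alpha)$ is nondecreasing in $t$. The third follows from (c), because the new conditional mean has $f^\#(t,v)\ge f^\#(-t,v)$ for $t>0$.

Finally, consider the laws $P^u=(1-u)P+uP^\#$ for $0\le u\le1$. Whenever $B_{P^u}(0)\le b$, the pair $(P^u,\alpha)$ is a maximizer of (3.3) by (3.5), and then $B_{P^u}(0)\le b^*$ by (3.4). The continuous function $u\mapsto B_{P^u}(0)$ thus starts at or below $b^*$ and never enters $(b^*,b]$. So it stays at or below $b^*$, and $(P^\#,\alpha)$ is a maximizer. The last relation in (3.5) now contradicts (3.4). ∎

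**Lemma 3** *Assume (C.1) and (C.2). Let $k\le K_0s$ and $\varepsilon\le h\le\varepsilon^{1/2}$. With probability at least $1-e^{-L}$, the following holds on every Euclidean great circle supported on at most $2k$ coordinates:*

$$|\widehat B-B|+|\widehat B'-B'|\le K\varepsilon,\qquad |\widehat B''-B''|\le K\varepsilon/h .$$

*Here primes denote derivatives in arc length, and $K$ depends only on $\Lambda$ and $K_0$.*

Proof. Let $\nu_n=n^{-1}\sum_i\widehat W_i\delta_{X_i}$ and $\nu(\cdot)=E\{WI(X\in\cdot)\}$. Let $\rho_n$ and $\rho$ be the empirical and true laws of $X$. For a unit vector $\beta$, $\widehat B(\beta)$ is the integral of $\Psi\{\beta^T(x-x')/h\}$ against $\nu_n\otimes\rho_n$. The integral against $\nu\otimes\rho$ is

$$B_h(\beta)=E\left[W\Psi\left\{\beta^TX\big/(h^2+\tilde\xi^2\|\beta\|_\Sigma^2)^{1/2}\right\}\right],$$

where $\tilde\xi$ is an independent copy of $\xi$. This equals $B(\beta)$ at $h=0$. By (C.2) the denominator is bounded away from zero. Differentiating in $h^2$ then shows that $B_h-B$ and its first two derivatives along a great circle are $O(h^2)$, and $h^2\le\varepsilon$.

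For $l=1,2$ put

$$H_{l,u}(x,x')=\{u^T(x-x')\}^l\,h^{-l}\Psi^{(l)}\{\beta^T(x-x')/h\}.$$

Along the circle through $\beta$ with unit tangent $v$, the first two derivatives of the integrand are $H_{1,v}$ and $H_{2,v}-H_{1,\beta}$. For the derivative bounds it is therefore enough to prove

$$|(\nu_n\otimes\rho_n-\nu\otimes\rho)H_{l,u}|\le K\varepsilon h^{1-l} \tag{3.6}$$

for all $2k$-sparse unit vectors $\beta$ and $u$.

Consider the functions $g(x)=(u^Tx)^j\chi(\beta^Tx)$ with $0\le j\le2$. Here $\chi(t)$ is either $e^{i\omega t}$ with $|\omega|\le n$, or

$$E\left[U(u^TX)^{j'}h^{-1}\Psi^{(l)}\{\pm(t-\beta^TX)/h\}\right],\qquad U\in\{1,W\},\quad 0\le j'\le2. \tag{3.7}$$

By (C.2), the density of $\beta^TX$ at $t$ multiplied by $E(|u^TX|^{j'}\mid\beta^TX=t)$ is uniformly bounded. Hence $|\chi|\le K$, and $g(X)$ has bounded sub-exponential norm.

Since $h\ge n^{-1/2}$, each $g(x)$ is Lipschitz in $(\beta,u,\omega)$ with constant at most $e^{KL}(1+\|x\|)^3$. Take a net for these parameters with mesh $e^{-K'L}$, where $K'$ is a large constant. Its log-cardinality is $O(sL)$. Apply Bernstein's inequality on the net, and control the interpolation error by Markov's inequality for $\rho_n(1+\|x\|)^3$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\max_i|\widehat W_i-W_i|\le K\varepsilon$. Together these show that, with probability at least $1-e^{-L}$, all such $g$ and $u$ satisfy

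$$|(\nu_n-\nu)g|+|(\rho_n-\rho)g|\le K\varepsilon,\qquad \rho_n(u^Tx)^2\le K. \tag{3.8}$$

Now write

$$\nu_n\otimes\rho_n-\nu\otimes\rho=(\nu_n-\nu)\otimes\rho+\nu\otimes(\rho_n-\rho)+(\nu_n-\nu)\otimes(\rho_n-\rho),$$

and expand $\{u^T(x-x')\}^l$ binomially. By (3.7) and (3.8), the first two terms contribute $O(\varepsilon h^{1-l})$. For the third term use

$$h^{-l}\Psi^{(l)}(t/h)=\frac1{2\pi}\int(i\omega)^{l-1}e^{-h^2\omega^2/2}e^{i\omega t}\,d\omega .$$

At each $\omega$ the double integral factorizes. For $|\omega|\le n$ both factors are $O(\varepsilon)$, so this range contributes $O(\varepsilon^2h^{-l})=O(\varepsilon h^{1-l})$. For $|\omega|>n$ both factors are bounded, and the contribution is $O(ne^{-n/2})=O(\varepsilon)$. This proves (3.6).

Finally, $\widehat B-B$ is odd in $\beta$, so integrating its derivative over a half circle bounds its value. ∎

## 4 Proof of the threshold properties

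**Proof of Theorem 1**

We begin with part (1). Let $\beta^*$ be any maximizer, and take any $\Sigma$-great circle through it, with $\beta^*$ at angle zero. Then $B_P'(0)=0$, and $B_P''(0)<0$ by (3.2). So $B_P'<0$ just to the right of zero.

Suppose that $B_P'$ has a first zero $\theta_1$ in $(0,\pi/2]$. Then $B_P(\theta_1)<B_P(0)$. By (a), Lemma 2 applies to the function $\theta\mapsto B_P(\theta_1-\theta)$ with $\alpha=\theta_1$. It gives $B_P'(\theta_1)<0$, a contradiction.

Thus $B_P'<0$ on $(0,\pi/2]$, and in the same way $B_P'>0$ on $[-\pi/2,0)$. Since $B_P'(\theta)=-B_P'(\theta-\pi)$, we have $B_P'<0$ on $(0,\pi)$. Every direction other than $\pm\beta^*$ lies on such an open half circle, so part (1) follows.

We turn to part (2). Put $b=\Delta(c-1/2)>b^*$. The derivatives $B_P'$ are uniformly bounded. So there is $\alpha_0\in(0,\pi/2)$ such that $B_P\ge(b+b^*)/2$ within angle $\alpha_0$ of any point where $B_P\ge b$. On that range, (3.2) gives

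$$B_P''\le-2a_0,\qquad a_0=(b-b^*)/(4\mu). \tag{4.1}$$

Combining (4.1) with the monotonicity in part (1), the loss in $B$ at angle $\theta$ from $\beta^*$ is at least $a_0\min(\theta,\alpha_0)^2$. This proves (1.2).

For (1.3), place $\beta$ at angle zero and $\beta^\circ$ at angle $\alpha\in[0,\pi]$. Then $\nabla B(\beta)^T\beta^\circ=B_P'(0)\sin\alpha$, and the hypotheses become

$$B_P(\alpha)\ge b,\qquad -b^*\le B_P(0)\le B_P(\alpha). \tag{4.2}$$

If $\alpha\le\alpha_0$, Taylor's formula and (4.1) give $\alpha B_P'(0)\ge B_P(\alpha)-B_P(0)+a_0\alpha^2$. This yields (1.3).

The pairs $(P,\alpha)$ with $\alpha\in[\alpha_0,\pi]$ that satisfy (4.2) form a compact set, which does not depend on $p$ or $\Sigma$. None of them has $\alpha=\pi$, because $B_P(\pi)=-B_P(0)\le b^*$.

We claim that $B_P'(0)>0$ on this set. If not, the argument for part (1) shows that $B_P$ has its maximum at some $\theta^*\in[-\pi,0]$ and decreases strictly on $[\theta^*,\theta^*+\pi]$. Since $B_P(\alpha)\ge B_P(0)$, we must have $\alpha>\theta^*+\pi$. Then $\theta^*<\alpha-\pi<0$, and so

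$$B_P(0)<B_P(\alpha-\pi)=-B_P(\alpha)<-b^*,$$

contrary to (4.2). Hence $B_P'(0)\sin\alpha$ has a positive minimum on the compact set. The expression in braces in (1.3) is at most 5, so (1.3) follows. ∎

**Proof of Theorem 2**

We may take $c>1/2$. Start from a law that attains $b^*$ in Lemma 1. Mix it with small positive weights of $P[-4\psi(T)]$ and of the independent coupling, and symmetrize under $V\mapsto-V$. The result has $B_P(0)>\Delta(c-1/2)$ and $B_P''(0)>0$.

Put $Z=\xi G\in\mathbb R^p$. Generate $W$ from the first two coordinates of $Z$ according to this law, and then generate $Y$ from its conditional law given $W$. The joint law $P_*$ of $(Z,Y)$ satisfies $P_*\ge\delta R$ for some $\delta>0$, where $R$ is the product of the marginals.

With covariates $Z$, the function $B$ is unchanged when all coordinates of $\beta$ but the first change sign. The vector $e_1$ is not a maximizer, because $B_P''(0)>0$. Nor is $-e_1$, where $B$ is negative. So there are two distinct unit maximizers $u_1$ and $u_2$. They are not opposite, because $B$ is odd.

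Take $X=AZ$, where $A$ is nonsingular and its first two rows are $u_1^T$ and $u_2^T$. This proves part (1).

For part (2), write $\psi_u=\psi(u^TZ)$ for unit vectors $u$. For $0<r\le\delta$ define

$$dP_j=dP_*+rW\psi_{u_j}\,dR,\qquad j=1,2.$$

These are probability laws with the same marginals as $P_*$. Since $E\psi_u^2=1/12$, the criterion under $P_j$ is

$$B(u)+rE(W^2)\left\{\tfrac1{12}-\tfrac12E(\psi_u-\psi_{u_j})^2\right\}.$$

Its unique maximizer is $u_j$, which is $e_j$ in the coordinates $X$. The loss at $u$ is at least $\frac r2E(W^2)E(\psi_u-\psi_{u_j})^2$. By the triangle inequality, no $u$ has loss below $\frac r8E(W^2)E(\psi_{u_1}-\psi_{u_2})^2$ under both laws.

The chi-squared divergence of $P_j$ from $P_*$ is at most $r^2/\delta$. Take $r$ to be a small multiple of $n^{-1/2}$. The two laws of the sample are then within $1/3$ in total variation, so every test between them errs with probability at least $1/3$ under one of them. Both assertions follow. ∎

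**Proof of Proposition 1**

Here $\psi=\Psi$ and $\kappa=(1+V^2)T\phi(T)$. We take $\mu=1/2$ in (1.1). Gaussian integration gives

$$E\psi(T)^2=\frac1{12},\qquad E\{\psi(T)\kappa\}=\frac1{2\pi\sqrt3},\qquad E\kappa^2=\frac1{\pi\sqrt3}.$$

For continuous $Y$ we have $EW^2=1/12$ and $\Delta=1/6$. The Cauchy–Schwarz inequality then gives the first claim.

For balanced binary $Y$ we have $W=\pm1/4$ and $\Delta=1/8$, so $c^*=\frac12+2\min_\mu E|\psi(T)-\mu\kappa|$. Now $E|\psi(T)|=1/4$, $E|\kappa|=1/\pi$ and $|\psi(t)|\ge|t|\phi(t)(1+t^2/3)$. Under the density $2\pi|t|\phi(t)^2$, the variable $t^2$ is standard exponential. With $U$ standard exponential and independent of $V$, it follows that

$$c^*\le1-\frac1\pi+\frac2\pi E\left(\frac{V^2-1}2-\frac U3\right)_+=1-\frac1\pi+\frac2\pi\left\{\phi(1)-\frac23\Phi(-1)+\frac{e^{3/2}}3\Phi(-2)\right\}<0.791 .$$

For the lower bound, take $W=\mathrm{sgn}(T)/4$, with the sign reversed on $\{|T|<3/2,\ |V|>1\}$. This region carries the fraction $(1-e^{-9/4})\{\phi(1)+2\Phi(-1)\}=0.5003\ldots$ of $E|\kappa|$. Hence $E(W\kappa)<0$, and Lemma 1 gives

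$$c^*\ge1-2\Phi(-1)\{2\Phi(3/2)-1\}^2>0.761. \qquad∎$$

**Proof of Proposition 2**

The construction exploits cycles in pairwise comparisons. Nowak-Vila, Elgui and Robin (2023) discuss their role for the concordance index.

Write $X=(T,V)$, and let $V$ be independent of $(T,Y)$. Let $g_t(y)$ be the conditional density of $T$ at $t$ given $Y=y$. For functions $x$ and $z$ of the outcome put

$$\Omega(x,z)=E\{\mathrm{sgn}(Y_1-Y_2)x(Y_1)z(Y_2)\},\qquad D(d)=\int\Omega(g_{t+d},g_t)\,dt .$$

The form $\Omega$ is antisymmetric, so $D$ is odd. The unweighted statistic at angle $\theta$ is an increasing affine function of Kendall's tau, which we denote by $N(\theta)$. The function $N$ is even. If $D$ has a bounded second derivative, integrating out $V_1-V_2$ gives, as $\theta\downarrow0$,

$$N(\theta)-N(0)=-4\int_0^\infty D(u)\,\Phi(-u\cot\theta/\sqrt2)\,du=-2D'(0)\theta^2+o(\theta^2).$$

It suffices to arrange that the statistic at zero exceeds $c\vee\frac12$ and that $D'(0)<0$. Neither $0$ nor $\pi$ is then a maximizer, so the maximizers come in pairs.

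Start from $Y=Q_Y[\Phi\{(1-\sigma^2)^{1/2}T+\sigma e\}]$, with $e$ an independent standard normal variable. With probability $\sigma$, replace $Y$ by an independent copy. For small $\sigma$ the statistic at zero exceeds $c\vee\frac12$. Also $g_t(y)\ge\sigma\phi(t)$, and the $t$-derivatives of $g_t(y)$ are bounded and integrable uniformly in $y$.

Split the line into three consecutive intervals $A_0,A_1,A_2$, each with positive probability under the law of $Y$. Put $l_j=I_{A_j}/P(Y\in A_j)$, $x=l_0-l_1$ and $z=l_2-l_1$. Then $Ex(Y)=Ez(Y)=0$ and $\Omega(x,z)=1$.

Let $\chi$ be the convolution of $I_{[0,2\pi]}$ with a smooth, compactly supported density. For a positive integer $m$, add to $g_t$ the function

$$r_t=\delta\chi(t)(x\cos mt+z\sin mt).$$

Since $\int\chi(t)e^{imt}dt=0$, both marginals are preserved. For a small $\delta$ that does not depend on $m$, the density stays nonnegative and the statistic at zero stays above $c\vee\frac12$. Integration by parts shows that $D'(0)$ changes by

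$$2\int\Omega(\partial_tg_t,r_t)\,dt-m\delta^2\int\chi^2 .$$

The first term is bounded in $m$, so $D'(0)<0$ for large $m$. ∎

## 5 Proof of the sure screening properties

**Proof of Theorem 3**

By (C.2), inequalities (1.2) and (1.3) hold for $B$ with Euclidean unit vectors and Euclidean distances, for a new constant $a\le1$. By (3.1), the directional derivatives of $B$ up to order three are bounded on the unit sphere, uniformly in $p$. So there is $K_1$ such that all unit vectors $\beta$ and $b$ satisfy

$$\|\nabla B(\beta)\|\le K_1,\qquad |B(b)-B(\beta)-\nabla B(\beta)^Tb|\le K_1\|b-\beta\|^2. \tag{5.1}$$

Set

$$\eta=\frac1{2K_1+2},\qquad \lambda=\frac{a\eta}{12},\qquad m=\lceil\lambda^{-2}\rceil,\qquad K_0=m+1 .$$

We work on the event of Lemma 3. Taking $K$ large in the bandwidth condition makes $\varepsilon$ and $\varepsilon/h$ as small as we need.

Let $\beta=\beta_t$, $\beta^+=\beta_{t+1}$ and $g=\nabla\widehat B(\beta)$. Both $g$ and $\nabla B(\beta)$ are orthogonal to $\beta$. By Lemma 3, every $k$-sparse $z$ satisfies

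$$|\{g-\nabla B(\beta)\}^Tz|\le K\varepsilon\|z-\beta\|. \tag{5.2}$$

Among $k$-sparse unit vectors $b$, the iterate $\beta^+$ maximizes

$$q(b)=g^Tb-\frac{\|b-\beta\|^2}{2\eta}=\frac{b^T(\beta+\eta g)-1}\eta .$$

Hence (5.1) and (5.2) give

$$B(\beta^+)-B(\beta)\ge q(\beta^+)-K\varepsilon^2,\qquad q(\beta^+)\ge q(\beta)=0. \tag{5.3}$$

We first extend the comparison to vectors that are not normalized. Let $z\ne0$ be $k$-sparse and put $b=z/\|z\|$. Then $\|b-\beta\|\le2\|z-\beta\|$, and

$$|g^Tb-g^Tz|=|g^T(b-\beta)|\cdot\big|1-\|z\|\big|\le\|z-\beta\|^2/\eta .$$

Therefore

$$q(\beta^+)\ge g^Tz-3\|z-\beta\|^2/\eta. \tag{5.4}$$

This also holds for $z=0$.

We next choose $z$. Let $\beta^\circ$ be an $s$-sparse unit vector attaining $C_s$, with support $S$, and put $d=\beta^\circ-\beta$. If $k=p$, take $z=\beta+\lambda d$.

Otherwise, enlarge the support of $\beta$ to a set $A$ of size $k$. Partition $A\setminus S$ into $m$ blocks, each of size at least $s$, and choose one block uniformly at random. Put $z_j=\beta_j+\lambda_jd_j$, where $\lambda_j$ equals $1$ on the chosen block, $(m\lambda-1)/(m-1)$ on the other blocks, and $\lambda$ elsewhere. The vector $z$ vanishes on the chosen block and outside $A\cup S$, so it is $k$-sparse. Also $E\lambda_j=\lambda$ and $E\lambda_j^2\le1/m+\lambda^2\le2\lambda^2$.

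In either case, averaging (5.4) gives

$$q(\beta^+)\ge\lambda g^Td-6\lambda^2\|d\|^2/\eta=\lambda\left(g^Td-\tfrac a2\|d\|^2\right). \tag{5.5}$$

Write $\Gamma_t=B(\beta^\circ)-B(\beta_t)$, and suppose that $B(\beta_t)\ge-b^*$. If $\Gamma_t\ge0$, then (1.3) and (5.2) give

$$g^Td\ge a\Gamma_t+a\|d\|^2-K\varepsilon\|d\|\ge a\Gamma_t+\tfrac a2\|d\|^2-K\varepsilon^2 .$$

We substitute this into (5.5) and use (5.3). If $\Gamma_t<0$, we use (5.3) alone. In both cases

$$\Gamma_{t+1}\le(1-a\lambda)(\Gamma_t)_++K\varepsilon^2. \tag{5.6}$$

Step 0 and Lemma 3 give $B(\beta_0)\ge-K\varepsilon\ge-b^*$. By induction, (5.6) gives $\Gamma_t\le\max\{\Gamma_0,K\varepsilon^2/(a\lambda)\}$, so the condition $B(\beta_t)\ge-b^*$ persists. Iterating (5.6) for $K\log n$ steps proves the first bound in (2.1).

Since $\nabla B(\beta^*)=0$, (5.1) implies $C(\beta^*)-C_s\le K\tau_s^2$. The second bound now follows from the first and (1.2). ∎

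**Remark.** To see that the rates are optimal, take $\Sigma=I$ and $Y=Q_Y\{F(\beta^TX+\sigma e)\}$. Here $e$ is standard normal and $F$ is the distribution function of $\beta^TX+\sigma e$, which is the same for every unit $\beta$. Since $E(W\mid X)$ is nondecreasing in $\beta^TX$, the vector $\beta$ maximizes $C$. For a small fixed $\sigma$ we have $C(\beta)\ge c$.

The data are a function of data from a linear model. So the Kullback–Leibler divergence between the laws for $\beta$ and $\beta'$ is at most $Kn\|\beta-\beta'\|^2$. Apply the Fano argument of Raskutti, Wainwright and Yu (2011) to the vectors $((1-r^2)^{1/2},ru)$, with $u$ in a packing of the $(s-1)$-sparse unit vectors. For $2\le s\le p/2$ and $s\log(p/s)\le n$, it gives a squared error of order at least $s\log(p/s)/n$. By (1.2), the same lower bound holds for the loss in $C$.

## 6 Conditions and proof for the oracle property

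### 6.1 Regularity conditions

Let $\mathcal M_0$ be the support of $\beta^*$. An oracle estimator is a global maximizer of $\widehat B$ over the unit vectors supported on $\mathcal M_0$. Take $\gamma_n=K\varepsilon$, with $K$ as in (2.1).

(C.3) $|\mathcal M_0|\le s$ and $\min_{j\in\mathcal M_0}|\beta_j^*|>2\gamma_n$.

(C.4) $nh^4\to0$ and $sL/(h\sqrt n)\to0$, with $c$, $\Lambda$ and the laws of $Y$ and $\xi$ fixed.

Condition (C.3) concerns only the best linear score, and the outcome may still depend on all $p$ covariates. Condition (C.4) is used only for asymptotic normality. It can be met when $(sL)^4=o(n)$. No condition on an information matrix is needed. Indeed, on the space $\mathcal T=\{v:\mathrm{supp}(v)\subset\mathcal M_0,\ v^T\beta^*=0\}$, the restriction $J$ of $-\nabla^2B(\beta^*)$ has eigenvalues in $[a,K]$ by (1.2).

Write $O_i=(X_i,Y_i)$. For a unit vector $u\in\mathcal T$, put $v=J^{-1}u$ and

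$$H(O_1,O_2,O_3)=\frac{\mathrm{sgn}(Y_1-Y_3)}{2h}\,v^T(X_1-X_2)\,\phi\left\{\frac{\beta^{*T}(X_1-X_2)}h\right\}.$$

Let $\zeta(o)=\sum_{r=1}^3E(H\mid O_r=o)$ and $\sigma_n^2=\mathrm{Var}\,\zeta(O_1)$.

**Theorem 4** *Assume the conditions of Theorem 3 and (C.3).*

*(1) With probability at least $1-e^{-L}$, we have $\widehat{\mathcal M}=\mathcal M_0$, the oracle estimator $\widehat\beta$ is unique, and the iterates of step 2 converge to it geometrically.*

*(2) If (C.4) also holds and $\liminf\sigma_n>0$, then $\sqrt n\,u^T(\widehat\beta-\beta^*)/\sigma_n\to N(0,1)$ in distribution.*

### 6.2 Proof of Theorem 4

We start with part (1), on the event of Lemma 3. Here $\tau_s=0$, so (2.1) and (C.3) give $\widehat{\mathcal M}=\mathcal M_0$. Step 2 then starts within $K\varepsilon$ of $\beta^*$. The proof of (5.6) applies to the variables in $\mathcal M_0$, with $\beta^\circ=\beta^*$ and no thresholding. Together with (1.2), it keeps all later iterates within $K\varepsilon$ of $\beta^*$.

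From here on, all vectors and gradients are restricted to $\mathcal M_0$. We pass from $B$ to $\widehat B$ through uniform convergence of derivatives, as in Mei, Bai and Montanari (2018). The bound on $J$ and the bound on third derivatives give $B''\le-a$ along all great circles inside a spherical cap of fixed radius about $\beta^*$. By Lemma 3, $\widehat B''\le-a/2$ there.

Every global maximizer of $\widehat B$ lies in this cap, by (1.2) and the bound $|\widehat B-B|\le K\varepsilon$. Strong concavity along arcs of the cap makes $\widehat\beta$ unique. For $\beta$ in the cap it also gives

$$a\|\beta-\widehat\beta\|^2\le\widehat B(\widehat\beta)-\widehat B(\beta)\le K\|\nabla\widehat B(\beta)\|^2 .$$

By Lemma 3, $\widehat B$ satisfies (5.1) with $K_1+1$ in place of $K_1$. One step therefore increases $\widehat B$ by at least

$$q(\beta^+)=\frac{(1+\eta^2\|\nabla\widehat B(\beta)\|^2)^{1/2}-1}\eta\ge a\|\nabla\widehat B(\beta)\|^2 .$$

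The last two displays prove geometric convergence. It follows also that $\|\widehat\beta-\beta^*\|\le K\varepsilon$.

For part (2), write $\widehat\beta=(\beta^*+\widehat w)/\|\beta^*+\widehat w\|$ with $\widehat w\in\mathcal T$. Then $\widehat w$ is a critical point of $w\mapsto\widehat B(\beta^*+w)$ on $\mathcal T$. By Lemma 3 and the bound on third derivatives of $B$, the Hessian of this function is within $K\varepsilon/h$ of $-J$ in operator norm whenever $\|w\|\le K\varepsilon$. Since $\widehat\beta-\beta^*=\widehat w+O(\varepsilon^2)$, Taylor's formula gives

$$u^T(\widehat\beta-\beta^*)=v^T\nabla\widehat B(\beta^*)+O(\varepsilon^2/h)=n^{-3}\sum_{i,j,l}H(O_i,O_j,O_l)+o(n^{-1/2}).$$

The density bound used after (3.7) gives $E|H|\le K$, $EH^2\le K/h$ and $|\zeta(O_1)|\le K(1+|v^TX_1|)$. Since $\nabla B(\beta^*)=0$, the bias bound in the proof of Lemma 3 gives $EH=O(h^2)=o(n^{-1/2})$.

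Terms with $i=j$ or $i=l$ vanish, and those with $j=l$ contribute $O_p(1/n)$. Hoeffding's decomposition of the remaining terms yields

$$\sqrt n\,u^T(\widehat\beta-\beta^*)=n^{-1/2}\sum_{i=1}^n\{\zeta(O_i)-E\zeta(O_i)\}+O_p\{(nh)^{-1/2}\}+o_p(1).$$

Condition (C.4) implies $nh\to\infty$, and the summands have uniformly bounded third moments. Lyapunov's central limit theorem completes the proof. ∎
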